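# Mass Splitting on Tori and Cayley Networks with Random One-Way Links: Conditions for Quantized Average Consensus in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mass splitting algorithm of Rikos and Hadjicostis reaches quantized average consensus on every strongly connected digraph. It is fast in simulations on random digraphs, but it can need exponential time. We determine its convergence time on networks made of a bidirectional backbone and additional one-way links, which the nodes draw independently from a common, arbitrary law. The main result concerns $n$-node tori of dimension $d\ge3$. Each node reaches all nodes within a sufficiently large constant range, and a random set of nodes within a fixed multiple of that range. With high probability, the stationary distribution is within a factor $n^{o(1)}$ of uniform. For initial values of polynomial size, the worst-case convergence time is then $n^{1+o(1)}$, as on the backbone alone. It is at most $n^{2/d+o(1)}$ when the average is bounded away from the integers. A second result gives a spectral condition for almost linear convergence on any Cayley backbone. It covers planar tori whose degree is at least a constant times $\log^2n$.

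**Index Terms.** Quantized average consensus, mass splitting, random digraphs, convergence time, random walks in random environments.

## I. INTRODUCTION

In quantized average consensus, agents that store and exchange integers must agree on their average up to one quantization level [1]. Over bidirectional links, polynomial convergence times follow from the meeting times of reversible random walks [2], [3]. Wireless links are often one-way, however, because transmit powers and antenna patterns differ between nodes.

Rikos and Hadjicostis [4] proposed a very simple protocol for digraphs. Tokens perform independent random walks and equalize their values when they meet, and no balancing weights are needed. The protocol outperformed its competitors on random digraphs with 20 nodes. The time bounds in [4] and its sequel [5] are exponential, and this is unavoidable on some digraphs. They leave open whether the protocol is fast on a large *typical* network.

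The difficulty lies in the stationary distribution of a token, which has no local formula on a digraph. Local imbalances may accumulate over long distances and leave whole regions without tokens. This has been ruled out for Erdős–Rényi digraphs above the connectivity threshold [6], and for geometric digraphs whose degree grows as a suitable power of $n$ [7].

On a spatial network of bounded degree, a token is a random walk in a random environment. In one dimension the imbalances do accumulate, as Sinai showed [8]. For $d\ge3$, renormalization methods treat small perturbations of simple random walk or Brownian motion whose law is isotropic [9]–[11] or invariant under coordinate reflections [12]. Invariant densities are also known under special hypotheses, such as zero local drift [13], Dirichlet weights [14] or ballisticity [15]. These results do not cover arbitrary random out-neighborhoods.

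This paper gives two conditions under which random one-way links cost almost nothing. Both assume a bidirectional backbone and independent, identically distributed out-neighborhoods.

- **Tori of bounded degree.** Theorem 2, the main result, treats dimension $d\ge3$ and a sufficiently large constant range. A constant fraction of the links may be one-way, the links of one node may be arbitrarily correlated, and their law needs no symmetry.
- **Arbitrary Cayley backbones.** Theorem 1 applies when two tokens that start together have an expected excess of at most $c/\log n$ further encounters, in the sense of (4) below.

The main new step is to average the *stationary flows* of well-behaved digraphs. The balance equations are linear in the flows, so the average is again well behaved. Talagrand's inequality [16] then places almost every digraph close to such an average.

The other tools are adapted from earlier work: variance decay for nonreversible chains [17], Stampacchia's truncation of potentials [18], and the use of convexity to bound lower tails of partition functions [19].

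## II. PRELIMINARIES

Let the node set $\mathcal V$ be a finite group with $n\ge2$ elements and identity $o$. Let $S_0=S_0^{-1}$ be a generating set that contains $o$, and put $\Delta=|S_0|$. The *backbone* joins $x$ to $xs$ for every $s\in S_0$. Its transition matrix is $P_0(x,xs)=1/\Delta$.

A set $S\supseteq S_0$ lists the possible links. We assume that the backbone can imitate each of them: for some constant $M$ and some $1\le j\le M$,

$$P_0^j(o,s)\ge \frac1{M\Delta}\qquad\text{for all }s\in S.\tag{1}$$

Every node $x$ independently draws a set $\omega_x$, with $S_0\subseteq\omega_x\subseteq S$, from a common law. The digraph $\mathcal G_d$ has a link from $x$ to $xs$ for each $s\in\omega_x$, where $s=o$ is a virtual self-edge. As in [4], a node uses its links with equal probabilities:

$$P(x,xs)=1/|\omega_x|,\qquad s\in\omega_x.$$

Let $\pi$ be the stationary distribution of $P$. We call $n\pi$ the *load*, since it is the long-run mean number of tokens at a node.

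For $h:\mathcal V\to\mathbb R$, let $\bar h$ be its mean and $\operatorname{osc}h=\max h-\min h$. Define

$$|\nabla h|(x)^2=\frac1\Delta\sum_{s\in S}(h(xs)-h(x))^2,$$

$$\mathcal F_1(h)=\sum_{x,y}P_0(x,y)(h(x)-h(y))^2,\qquad \mathcal F_2(h)=h^{\rm T}(I-P_0^2)h\le\mathcal F_1(h).$$

Assumption (1) and the Cauchy–Schwarz inequality along $j$-step paths give

$$|S|\le M\Delta,\qquad \frac{P_0}{M}\le P\le\frac1\Delta,\qquad \sum_x|\nabla h|(x)^2\le M^3\mathcal F_1(h).\tag{2}$$

Let $\mu_1=1,\mu_2,\dots,\mu_n$ be the eigenvalues of $P_0$. The relaxation time of the backbone is

$$\tau=\max_{i\ge2}\frac1{1-\mu_i^2}.\tag{3}$$

Its *encounter number* is

$$\gamma=\frac1\Delta+\frac1n\sum_{i\ge2}\frac{\mu_i^2}{1-\mu_i^2}=\frac1\Delta+\sum_{t\ge1}\Big(P_0^{2t}(o,o)-\frac1n\Big).\tag{4}$$

Let $J$ be the matrix with all entries $1/n$. The pseudoinverse of $I-P_0^2$ equals $I-J$ plus a positive semidefinite matrix. By translation invariance, the latter has a constant diagonal of size at most $\gamma$, so all its entries are at most $\gamma$. Hence every probability vector $f$ satisfies

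$$\Big(\sum_xf(x)h(x)-\bar h\Big)^2\le(\max f+\gamma)\,\mathcal F_2(h).\tag{5}$$

**The torus model.** Take $\mathcal V=\mathbb Z_L^d$, and let $|x|$ be the maximum-norm distance from $x$ to $0$. For integers $\rho,m\ge1$ with $L\ge10m\rho$, put

$$S_0=\{|s|\le\rho\},\qquad S=\{|s|\le m\rho\}.$$

This is a directed lattice version of the quasi unit disk model [20]. Restricting a backbone walk to a corridor around the segment from $0$ to $s$ shows that

$$P_0^j(0,s)\ge c/\Delta\qquad\text{for }|s|\le3m\rho,\tag{6}$$

where $j$ and $c$ depend only on $d$ and $m$. Thus (1) holds with $M=M(d,m)$.

The eigenvalue at frequency $\xi\in[-\pi,\pi]^d$ satisfies $1-\mu^2\ge c\min\{1,\rho^2|\xi|^2\}$, and $\frac1n\sum_i\mu_i^2=1/\Delta$. Summing over frequencies gives

$$\tau\le C(L/\rho)^2,\qquad \gamma\le\frac{C\log n}{\Delta}\ \ (d=2),\qquad\gamma\le\frac C\Delta\ \ (d\ge3).\tag{7}$$

**Talagrand's inequality** [16, Theorem 4.1.1]. Let $\mathcal A$ be a set of configurations of positive probability. For a configuration $\omega$ and a probability measure $\nu$ on $\mathcal A$, put $\alpha_x=\nu\{\omega':\omega'_x\ne\omega_x\}$. Let $u(\omega)^2$ be the minimum of $\sum_x\alpha_x^2$ over $\nu$. Then

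$$\mathbb E\,e^{u^2/4}\le1/\mathbb P(\mathcal A).\tag{8}$$

## III. PROBLEM FORMULATION

Node $x$ starts with an integer $y_x[0]$ and maintains a state $q^s_x[k]$. Put

$$q=\frac1n\sum_xy_x[0],\qquad K=\max\{1,\operatorname{osc}y[0]\},\qquad\theta=\operatorname{dist}(q,\mathbb Z).$$

The *convergence time* $k_0$ is the least time such that

$$q^s_x[k]\in\{\lfloor q\rfloor,\lceil q\rceil\}\qquad\text{for all }x\text{ and all }k\ge k_0.$$

The digraph is drawn once and then stays fixed. The initial values may be chosen with knowledge of it. We seek bounds on $k_0$ that hold for most digraphs, and we interpret $1/\theta$ as $\infty$ when $\theta=0$.

## IV. MASS SPLITTING OVER RANDOM DIGRAPHS

We study Algorithm 1 of [4] without modification. In terms of tokens it reads as follows.

**Initialization:** Node $x$ holds one token of value $y_x[0]$.

**Step 1. Splitting:** A node holding $z>0$ tokens of total value $y$ sets its state to $\lfloor y/z\rfloor$. It gives these tokens integer values that sum to $y$ and differ by at most one. A node without tokens keeps its state.

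**Step 2. Transmitting:** Every token independently takes one step according to $P$, and the iteration repeats.

A backbone alone does not make this process fast.

**Example 1.** In the torus model, fix $d$, $\rho$ and $m\ge2$. Give each node with $0<x_1\le L/2$ exactly the optional links with $s_1<0$. Give each node with $-L/2<x_1\le0$ exactly those with $s_1>0$.

For small $\beta>0$, the function $V(x)=e^{\beta|x_1|}$ satisfies $PV\le(1-c)V+C$. So at any given time, a walk from $0$ has $|x_1|=\lfloor L/2\rfloor$ with probability at most $Ce^{-cL}$.

Start with the value $2n$ at the origin and $0$ elsewhere, so that $q=2$. Each unit of value follows such a walk, and a node has state $0$ until some unit reaches it. Hence $\mathbb P(k_0\le t)\le Cn(t+1)e^{-cL}$, and the convergence time is exponential in $L$.

Independent links behave differently. In the next two theorems, the probabilities in (b) and (c) refer to the moves of the tokens.

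**Theorem 1.** *Assume (1). There are $c,C>0$, depending only on $M$, with the following property. If $\gamma\log n\le c$, then for every law of $\omega_x$, with probability at least $1-1/n$, the digraph satisfies:*

*(a) $3/4\le n\pi(x)\le5/4$ for all $x$.*

*(b) For all initial values, $k_0\le C\min\{n,\tau/\theta\}\log^4(nK)$ with probability at least $1-1/n$.*

*(c) For some initial values in $\{-1,0,1\}$, $k_0\ge\lfloor n/4\rfloor$ with probability at least $1/2$.*

By (7), Theorem 1 covers planar tori with $\Delta\ge C\log^2n$. Its hypothesis always forces the degree to grow with $n$. The main result removes that requirement on tori of dimension three and higher.

**Theorem 2.** *For $d\ge3$ and $m\ge1$ there is $\rho_0(d,m)$ with the following property. Fix $\rho\ge\rho_0$, any law of $\omega_x$ in the torus model, and $\varepsilon>0$. For all large $L$, with probability at least $1-1/n$, the digraph satisfies:*

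*(a) $n^{-\varepsilon}\le n\pi(x)\le n^{\varepsilon}$ for all $x$.*

*(b) For all initial values, $k_0\le n^\varepsilon\min\{n,L^2/\theta\}\log^4(nK)$ with probability at least $1-1/n$.*

*(c) For some initial values in $\{-1,0,1\}$, $k_0\ge n^{1-\varepsilon}$ with probability at least $1/2$.*

**Remark 1.** In Theorem 2 the rows of $P$ need not be close to any fixed row, and they need not have the same support. For example, each node may have an independent range in $[\rho,m\rho]$, or a long antenna lobe in a random direction. Every finite pattern allowed by the law occurs somewhere in a large torus, including finite pieces of Example 1 when the law allows them.

## V. CONVERGENCE UNDER A NEARLY UNIFORM LOAD

In this section the digraph is fixed, $\gamma\le1$ and $1\le\Lambda\le n$. Constants depend only on $M$.

**Proposition 1.** *Let $Q\ge P_0/(2M)$ be a stochastic matrix whose stationary distribution satisfies $\Lambda^{-1}\le n\pi\le\Lambda$. Put $V_t=\operatorname{Var}_\pi(Q^t(x,\cdot)/\pi)$. Then $V_t\le C\Lambda^5n/(t+1)$ for every $x$. Moreover, for all $x,y$,*

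$$\tfrac12\le Q^t(x,y)/\pi(y)\le\tfrac32\qquad\text{for }t\ge T:=\lceil C\Lambda^6\min\{n,\tau\log n\}\rceil.\tag{9}$$

*Proof.* Let $R$ be either $Q$ or its time reversal. In both cases $R\ge P_0/(2M\Lambda^2)$, so

$$\operatorname{Var}_\pi h-\operatorname{Var}_\pi Rh=\frac12\sum_{x,y,y'}\pi(x)R(x,y)R(x,y')(h(y)-h(y'))^2\ge\frac{c\,\mathcal F_2(h)}{\Lambda^5n}.$$

Apply this to $h=Q^t(x,\cdot)/\pi$, which evolves under the time reversal. We have $V_t\le\max h-1\le\operatorname{osc}h$, and (5) gives $(\operatorname{osc}h)^2\le8\mathcal F_2(h)$. Thus $V_t-V_{t+1}\ge cV_t^2/(\Lambda^5n)$. Together with $V_0\le\Lambda n$, this proves the first claim.

Also $\mathcal F_2(h)\ge nV_t/(\Lambda\tau)$, so $V_t\le\Lambda n\,e^{-ct/(\Lambda^6\tau)}$. Both bounds hold for the variance $V_t^*$ of the reversed chain started at $y$. The Cauchy–Schwarz inequality gives $|Q^{2t}(x,y)/\pi(y)-1|\le(V_tV_t^*)^{1/2}$. This proves (9) at one time, and it persists afterwards by averaging. ∎

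**Proposition 2.** *Suppose that the load of $P$ lies in $[\Lambda^{-1},\Lambda]$. For all initial values, with probability at least $1-1/n$,*

$$k_0\le C\Lambda^{12}\min\{n,\tau/\theta\}\log^4(nK).$$

*For some initial values in $\{-1,0,1\}$, we have $k_0\ge\lfloor n/(2\Lambda^2)\rfloor$ with probability at least $1/2$.*

*Proof.* Fix an integer level $\ell$. A token of value $y$ carries $(y-\ell)_+$ positive units and $(\ell-y)_+$ negative units. Let $X$ and $Y$ be the two totals, so that $Y=X+n(\ell-q)$. Splitting cancels opposite units at a node until only one sign remains.

*1) The bound involving $n$.* Consider two independent walks during $[T,T+n)$. By (9), their expected number of meetings is at least $\frac n4\sum_y\pi(y)^2\ge\frac14$. Given that they meet, the expected number is at most

$$\max_x\sum_{t<n}\sum_yP^t(x,y)^2\le\max_x\frac\Lambda n\sum_{t<n}(1+V_t)\le C\Lambda^6\log n.$$

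Repeating this window, they meet within $T_1=C\Lambda^{12}n\log n$ steps with probability at least $1/2$.

Take $\ell=\lceil q\rceil$ and pair each positive unit with a distinct negative unit. The members of a pair move independently until one is cancelled, which happens no later than their meeting. A cancellation affects at most two pairs. Hence $\mathbb EX$ shrinks by a factor $3/4$ every $T_1$ steps.

The negative units at level $\lfloor q\rfloor$ are treated in the same way. After $CT_1\log(nK)$ steps, all token values lie in $\{\lfloor q\rfloor,\lceil q\rceil\}$, except with probability $1/(2n)$.

*2) The bound involving $\tau/\theta$.* Suppose that all values lie in $[\lfloor q\rfloor-h,\lceil q\rceil+h]$ for an integer $h\ge1$. Take $\ell=\lceil q\rceil+\lfloor h/2\rfloor$. Then $Y\ge n\theta h/3$, and every token $i$ has $|y_i-\ell|\le3h$.

For $T$ steps, attach numbers $a_i,b_i\in[0,3h]$ to token $i$, with $a_i-b_i=y_i-\ell$. Initially they are its numbers of positive and negative units.

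At a splitting we preserve the node totals $A$ and $B$ of these numbers. To do so, start from the positive and negative parts of the new $y_i-\ell$ and add equal amounts to both. There is enough room, because a node with $z$ tokens has

$$\sum_i(3h-|y_i-\ell|)=3hz-|A-B|\ge\min\{A,B\}.$$

Let $x_i$ be the position of token $i$ at time $t\le T$. The quantity

$$\sum_{i,i'}a_ib_{i'}\sum_vP^{T-t}(x_i,v)P^{T-t}(x_{i'},v)$$

is unchanged by splitting. Under a move, the terms with $i\ne i'$ keep their expectation, and those with $i=i'$ do not decrease in expectation. So (9) gives $\mathbb E\sum_vA(v)B(v)\ge XY/(4n)$ at time $T$.

This sum never exceeds $XY$. By (9) and the independence of the tokens, no node holds more than $C\Lambda\log n$ tokens at time $T$, except with probability $1/(8n)$. The expected decrease of $X$ is therefore

$$\mathbb E\sum_v\min\{A(v),B(v)\}\ge\frac{cXY}{nh\Lambda\log n}\ge\frac{c\,\theta X}{\Lambda\log n}.$$

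The lower end of the range is symmetric. Thus $C\theta^{-1}\Lambda\log^2(nK)$ windows of length $T$ replace $h$ by $\lfloor h/2\rfloor$, except with probability $1/(4nK)$. At most $1+\log_2K$ such stages are needed.

*3) The states.* Once all token values are correct, they stay correct, and a node's state is correct from the next visit onward. By (9), a given node is empty at the end of a window with conditional probability at most $e^{-1/(2\Lambda)}$. So $C\Lambda\log n$ further windows suffice, except with probability $1/(2n)$.

*4) The lower bound.* We have $\mathbf 1^{\rm T}P^t\le\Lambda n\pi\le\Lambda^2$. Two walks with independent uniform starting points therefore meet before time $t$ with probability at most $t\Lambda^2/n$.

If $t=\lfloor n/(2\Lambda^2)\rfloor\ge1$, some pair of distinct starting points has meeting probability at most $1/2$. Give these nodes the values $1$ and $-1$, and all others the value $0$. Until the two units meet, the node holding the negative unit has state $-1\ne q$. ∎

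It remains to bound the load.

## VI. THE LOAD ON CAYLEY NETWORKS

*Proof of Theorem 1.* For $\sigma\in[0,1]$ put $Q=(1-\sigma)J+\sigma P$, and let $w$ be $n$ times its stationary distribution. Let $\mathcal T_\sigma$ be the event that $1/4\le w\le4$ everywhere.

Fix $\omega\in\mathcal T_\sigma$ and a node $v$. Let $\phi=\mathbf 1_{\{v\}}+g$ solve $(I-Q)\phi=\mathbf 1_{\{v\}}-w(v)/n$. For any other stochastic matrix $Q'$ with load $w'$,

$$w'(v)-w(v)=w'(Q'-Q)\phi.\tag{10}$$

We have $(I-Q)g=Q(\cdot,v)-w(v)/n$. Multiplying by $wg$ and summing gives

$$\frac12\sum_{x,y}w(x)Q(x,y)(g(x)-g(y))^2=w(v)\sum_x\Big(\frac{w(x)Q(x,v)}{w(v)}-\frac{w(x)}n\Big)g(x).$$

The left side is at least $c\mathcal F_1(g)$, because the quadratic forms of both $J$ and $P$ dominate $c\mathcal F_1$. The bracket is a difference of two probability vectors with entries at most $16/\Delta$. By (5), the right side is at most $C(\gamma\mathcal F_1(g))^{1/2}$. Hence

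$$\mathcal F_1(g)\le C\gamma,\qquad\operatorname{osc}\phi\le C.$$

If $\omega'$ also lies in $\mathcal T_\sigma$, then (10) gives $|w'(v)-w(v)|\le\sum_{x:\omega'_x\ne\omega_x}\beta_x$, where

$$\beta_x=C\big(\Delta^{-1}\mathbf 1\{v\in xS\}+|\nabla g|(x)\big).$$

These weights do not depend on $\omega'$, and $\sum_x\beta_x^2\le C\gamma$ by (2).

Suppose that $\mathbb P(\mathcal T_\sigma)\ge1/2$. Let $b$ be a median of $w(v)$ conditional on $\mathcal T_\sigma$. By translation invariance, one value of $b$ serves for all $v$. Apply (8) to $\mathcal T_\sigma\cap\{w(v)\le b\}$ and to $\mathcal T_\sigma\cap\{w(v)\ge b\}$. This gives

$$\mathbb P\big(\mathcal T_\sigma\cap\{|w(v)-b|>1/8\}\big)\le8e^{-c/\gamma}.$$

Since $\bar w=1$, the event $E_\sigma=\{\max|w-1|\le1/4\}$ has probability at least $\mathbb P(\mathcal T_\sigma)-8ne^{-c/\gamma}$.

By (10) and the bound on $\operatorname{osc}\phi$, we have $E_\sigma\subseteq\mathcal T_{\sigma'}$ whenever $|\sigma'-\sigma|\le c/n$. Starting from $\mathbb P(E_0)=1$, we reach $\sigma=1$ in $Cn$ steps. The total loss of probability is at most $Cn^2e^{-c/\gamma}$, which is at most $1/n$ when $\gamma\log n$ is small enough. This proves (a), and Proposition 2 with $\Lambda=4/3$ gives (b) and (c). ∎

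## VII. THE LOAD ON TORI OF BOUNDED DEGREE

At bounded degree, rare patterns can make the load unbounded, so the preceding argument does not apply. We bound its moments instead.

In this section $d\ge3$ and $\rho\ge12$. Constants depend only on $d$, $m$ and their subscripts. In particular, they do not depend on $\rho$, $L$, the law of $\omega_x$, or the parameter $\lambda$ below. Write

$$\delta=\frac1{80},\qquad\langle x\rangle=1+\frac{|x|}\rho,\qquad\int h=\frac1\Delta\sum_xh(x),$$

and let $\operatorname{av}_Uh$ be the average of $h$ over a set $U$.

### A. The regularized load

Call a matrix $a$ *admissible* if

$$c\,\mathbf 1_{S_0}(y-x)\le\Delta\,a(x,y)\le C\,\mathbf 1_S(y-x).$$

Its rows need not sum to one. Put $\lambda_*=(\Delta/n)^{3/4}$. For $\lambda\in[\lambda_*,1]$ define

$$\mathcal L^ah(x)=\sum_ya(x,y)(h(y)-h(x)),\qquad G^a=(\lambda-\mathcal L^a)^{-1},\qquad w^a=\lambda\mathbf 1^{\rm T}G^a.$$

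Thus $w^a$ is the load when tokens are removed at rate $\lambda$ and reinserted uniformly. A superscript $\omega$ refers to $a=P$. Since $\sum_xw^\omega(x)=n$, translation invariance gives

$$\mathbb E\,w^\omega(0)=1.\tag{11}$$

We need a local Harnack inequality. Suppose that $h,b\ge0$ and $r(x)h(x)=b(x)+\sum_ya(x,y)h(y)$, with $a$ admissible and $c\le r\le C$. Then $h\ge cP_0h$, and hence $h\ge cP_0^jh$. By (6),

$$h(x)\le C\big(b(x)+h(y)\big)\qquad\text{for }|x-y|\le2m\rho.\tag{12}$$

If $b$ is constant, then $b\le Ch(y)$ and the first term can be dropped. In particular $w^\omega(x)\le H\,w^\omega(y)$ for such $x,y$, with a constant $H=H(d,m)\ge1$. Convex combinations of loads satisfy the same inequality.

For $f\ge0$, the *forward potential* of $f$ is $G^a(f/w^a)$, and its *backward potential* is $(f^{\rm T}G^a)/w^a$. A lower bound on the load alone makes these potentials decay.

**Proposition 3.** *Let $a$ be admissible, with $w^a(x)\ge B^{-1}\langle x\rangle^{-\delta}$ for some $B\ge1$. Let $U$ satisfy $N:=|U|/\Delta\ge1$, and $\langle x\rangle\le CN$ on $U$. Let $g$ be either potential of a function $0\le f\le\mathbf 1_U/N$. Then*

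$$\int\langle x\rangle^{8\delta}|\nabla g|^2\le CB^2N^{-1/8}.\tag{13}$$

*If $U=S$, then also $g(x)\le CB\langle x\rangle^{\delta-1/4}$ for all $x$.*

*Proof.* Put $\mathcal Q(h)=\int\langle x\rangle^{-\delta}|\nabla h|^2+\lambda\int h^2$.

*1) Energy.* Add a node $\partial$ with $g(\partial)=0$, and define flows

$$F(x,y)=w^a(x)a(x,y),\qquad F(x,\partial)=\lambda w^a(x),\qquad F(\partial,x)=\lambda.$$

Inflow equals outflow at every node. The forward potential solves $\sum_yF(x,y)(g(x)-g(y))=f(x)$ on $\mathcal V$. The backward potential solves the same equation with $F$ reversed.

For $0<v\le\infty$, let $\Phi$ be a primitive of $\min\{\cdot,v\}$. It is convex with a 1-Lipschitz derivative, so

$$\Phi'(s)(s-s')\ge\Phi(s)-\Phi(s')+\tfrac12(\Phi'(s)-\Phi'(s'))^2.$$

Multiply the equation by $g_v=\min\{g,v\}$ and sum. The terms in $\Phi$ cancel by balance, leaving

$$\sum_{x,y}F(x,y)(g_v(x)-g_v(y))^2\le2\sum_xf(x)g_v(x).$$

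Use the lower bound on $w^a$, and compare $S$-links with backbone paths as in (2). The weight $\langle x\rangle$ changes by a bounded factor along these paths. We obtain

$$\mathcal Q(g_v)\le CB\operatorname{av}_Ug_v\le CBv.\tag{14}$$

*2) A Sobolev inequality.* Let $h\ge0$. Suppose that $N'=|U'|/\Delta\ge1$ and that $\langle x\rangle\le r$ on $U'$. We claim that

$$(\operatorname{av}_{U'}h)^2\le Cr^\delta N'^{-1/4}\mathcal Q(h).\tag{15}$$

Let $\hat h(x)$ be the average of $h$ over the box of radius $\lfloor\rho/3\rfloor$ around $x$. Then $|h(x)-\hat h(x)|\le C|\nabla h|(x)$. For $|x-x'|\le\rho/3$ we also have $|\hat h(x)-\hat h(x')|\le C\int_{x+S_0}|\nabla h|$.

Chain the last bound along the segment from $x$ to a uniformly random node. The segment passes within distance $2\rho$ of $y$ with probability at most $C\langle x-y\rangle^{1-d}$. Hence

$$h(x)\le\bar h+C|\nabla h|(x)+C\int\langle x-y\rangle^{1-d}|\nabla h|(y)\,dy.$$

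Average over $x\in U'$ and bound the square of each term. The first is at most $\Delta\mathcal Q(h)/(\lambda n)\le N'^{-1/4}\mathcal Q(h)$. The second is at most $Cr^\delta\mathcal Q(h)/N'$.

For the third, use Cauchy–Schwarz and $\langle y\rangle\le r\langle x-y\rangle$. Its square is at most

$$Cr^\delta\mathcal Q(h)\operatorname{av}_{x,x'\in U'}\int\langle x-y\rangle^{1-d+\delta}\langle x'-y\rangle^{1-d}\,dy.$$

Since $d\ge3$, the integral is at most $C\langle x-x'\rangle^{2-d+\delta}$. Its average over $U'$ is at most $CN'^{(2+\delta)/d-1}\le CN'^{-1/4}$. This proves (15).

*3) Decay.* Combining (14) for $v=\infty$ with (15) for $U'=U$ gives

$$\mathcal Q(g)\le CB^2N^{\delta-1/4}.\tag{16}$$

We may assume $f\neq0$, so that $g>0$. By the potential equation, every node outside $U$ has a node within distance $m\rho$ where $g$ is strictly larger. So from any $x$ there is a path to $U$, with steps of that size, along which $g\ge g(x)$.

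Let $\langle x\rangle\ge C_1N$, with $C_1$ large. The path contains at least $\max\{1,c\langle x\rangle\}$ nodes $y\notin U$ that satisfy $\langle y\rangle\le\langle x\rangle$ and have disjoint boxes $y+S_0$.

Inequality (12) applies to both potentials, since $w^a(y)a(y,x)/w^a(x)$ is also admissible. It gives $g\ge v:=cg(x)$ on these boxes. Applying (15) to $g_v$ on their union, and then (14), yields $v^2\le C\langle x\rangle^{\delta-1/4}Bv$. Therefore

$$g(x)\le CB\langle x\rangle^{\delta-1/4}\qquad\text{for }\langle x\rangle\ge C_1N.\tag{17}$$

Consider a shell $r\le\langle x\rangle<2r$ with $r\ge2C_1N$. On it, $|\nabla g|=|\nabla g_v|$ for $v=CBr^{\delta-1/4}$. By (14), the shell contributes at most $CB^2r^{10\delta-1/4}=CB^2r^{-1/8}$ to (13). By (16), the remaining ball contributes at most $CB^2N^{-1/8}$. Summing over dyadic shells proves (13).

Finally, let $U=S$. The maximum of $g$ is attained on $S$. By (12), (15) and (16), it is at most $C(B+\operatorname{av}_Sg)\le CB$. Thus (17) extends to all $x$. ∎

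### B. Averaging stationary flows

For $A\ge1$, let $\mathcal T_A$ be the event that

$$A^{-1}\langle x\rangle^{-\delta}\le w^\omega(x)\le A\langle x\rangle^\delta\qquad\text{for all }x.\tag{18}$$

**Proposition 4.** *Let $\mathcal A\subseteq\mathcal T_A$ have positive probability, and let $u$ be as in (8). For every configuration $\omega$ there are an admissible matrix $a$ and a function $\chi\ge0$ with the following properties.*

*(i) The load $w^a$ is a convex combination of the loads of configurations in $\mathcal A$. In particular, it satisfies (18).*

*(ii) The matrix $a$ vanishes wherever $P$ does, and $|a(x,y)-P(x,y)|\le\chi(x)/\Delta$.*

*(iii) For every $R\ge1$, the quantity $D^2=\int\langle x\rangle^{-6\delta}\chi^2$ satisfies*

$$D^2\le C_A\min\{u^2/\Delta,\ R^d+R^{-2\delta}u^2\}.\tag{19}$$

*Proof.* Let $\nu$ attain the minimum that defines $u(\omega)$. Put

$$w=\mathbb E_\nu w^{\omega'},\qquad F(x,y)=\mathbb E_\nu\big[w^{\omega'}(x)P^{\omega'}(x,y)\big].$$

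The balance equation

$$\lambda w(x)+\sum_yF(x,y)-\sum_yF(y,x)=\lambda\tag{20}$$

is linear in $(w,F)$, so it survives the averaging.

Row $x$ of $F/w$ is an average of transition rows. The total weight of the configurations with $\omega'_x\neq\omega_x$ is

$$\alpha'_x=\frac{\mathbb E_\nu[w^{\omega'}(x)\mathbf 1\{\omega'_x\ne\omega_x\}]}{w(x)}\le\min\{1,A^2\langle x\rangle^{2\delta}\alpha_x\}.$$

Hence $|F(x,y)/w(x)-P(x,y)|\le\alpha'_x/\Delta$.

Some flow may use a link $(x,y)$ that is absent in $\omega$. Remove this flow, which is at most $w(x)\alpha'_x/\Delta$. Send it instead along a $j$-step backbone walk conditioned to go from $x$ to $y$. This preserves (20).

By (6), the flow rerouted from $x$ is dominated by $Cw(x)\alpha'_x$ times the law of the unconditioned walk. By the Harnack inequality for $w$, the flow added to a backbone link leaving a node $v$ is therefore at most

$$\frac{C\,w(v)}\Delta\sum_{i=0}^{j-1}(P_0^i\alpha')(v).$$

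Let $a(x,y)$ be the resulting flow divided by $w(x)$. Then $w^a=w$ by (20). Property (ii) holds with $\chi=C\sum_{i<j}P_0^i\alpha'$. The backbone flows have not decreased and $\chi\le C$, so $a$ is admissible.

The matrix $P_0$ is doubly stochastic and has range $\rho$. Hence

$$D^2\le C\int\langle x\rangle^{-6\delta}\alpha'^2\le C_A\int\langle x\rangle^{-2\delta}\alpha^2.$$

This gives the first bound in (19). For the second, use $\alpha_x\le1$ where $\langle x\rangle\le R$. ∎

### C. Comparison with the averaged network

The next inequality holds for perturbations of any size.

**Proposition 5.** *Let $a,p$ be nonnegative matrices, with $a=0$ wherever $p=0$. Suppose that $\mathsf M=\operatorname{diag}(r)-a$ and $\mathsf M'=\operatorname{diag}(r')-p$ have nonnegative inverses. Put $h=\lambda\mathsf M^{-1}\mathbf 1$ and $h'=\lambda\mathsf M'^{-1}\mathbf 1$. For $f\ge0$ and $\mu=(f/h)^{\rm T}\mathsf M^{-1}$,*

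$$\sum_xf(x)\log\frac{h'(x)}{h(x)}\ge\mu(\mathsf M-\mathsf M')h-\sum_{p(x,y)>0}\mu(x)\frac{(p-a)^2}{p}(x,y)\,h(y).$$

*Proof.* For numbers $p,a>0$ and real $v$,

$$pe^v\ge a\big(1+v+\log(p/a)\big)\ge a(2+v-a/p)=p+av-\frac{(p-a)^2}p.$$

The resulting inequality also holds for $a=0$. With $\psi=\log(h'/h)$, the equation for $h'$ reads

$$r'(x)h(x)=\lambda e^{-\psi(x)}+\sum_yp(x,y)h(y)e^{\psi(y)-\psi(x)}.$$

Apply the inequality to each term of the sum, and use $e^{-\psi}\ge1-\psi$ and $\mathsf Mh=\lambda\mathbf 1$. This gives

$$\mathsf M(h\psi)(x)\ge(\mathsf M-\mathsf M')h(x)-\sum_y\frac{(p-a)^2}p(x,y)\,h(y).$$

Multiply by $\mu(x)\ge0$ and sum over $x$. ∎

**Proposition 6.** *Let $\omega$, $a$ and $D$ be as in Proposition 4. Put $B=\max\{1,\max_x\langle x\rangle^{-\delta}/w^\omega(x)\}$ and $\Gamma=\max_xG^\omega\mathbf 1_S(x)$. Then*

$$w^\omega(0)\ge H^{-2}\,w^a(0)\,e^{-C_A(D+D^2)},\tag{21}$$

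$$\Gamma\le C_A\,e^{C_A(D+D^2)},\tag{22}$$

$$w^\omega(0)\le C_A(1+DB)^{32}(1+\Gamma).\tag{23}$$

*Proof.* By Proposition 4(ii), $|(\mathcal L^\omega-\mathcal L^a)h|\le C\chi|\nabla h|$ for every $h$. Also $(P-a)^2/P\le C\chi(x)^2/\Delta$ on the links leaving $x$. By Cauchy–Schwarz,

$$\int\langle x\rangle^\delta\chi|\nabla h|\le D\Big(\int\langle x\rangle^{8\delta}|\nabla h|^2\Big)^{1/2}.\tag{24}$$

Let $f=\Delta\mathbf 1_S/|S|$, and let $g$ and $g^*$ be its forward and backward potentials for $a$. Proposition 3 applies to them with $A$ in place of $B$.

*1) Lower bound on the load.* Apply Proposition 5 to the transposes of $\lambda-\mathcal L^a$ and $\lambda-\mathcal L^\omega$. Here $h=w^a$, $h'=w^\omega$ and $\mu=g$. We get

$$\operatorname{av}_S\log\frac{w^\omega}{w^a}\ge-C\int w^a\chi|\nabla g|-C\int w^a\chi^2\max_{x+S}g\ge-C_A(D+D^2).$$

The last step uses (18), (24), Proposition 3 and $2\delta-\frac14\le-6\delta$. The Harnack inequality for the two loads now gives (21).

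*2) Time spent near the origin.* Put $\varphi^a=\lambda(\lambda+\mathbf 1_S-\mathcal L^a)^{-1}\mathbf 1$, where $\mathbf 1_S$ acts by multiplication. Define $\varphi^\omega$ in the same way. These functions take values in $(0,1]$, satisfy (12) with constant $b$, and obey

$$1-\varphi=G(\mathbf 1_S\varphi).\tag{25}$$

The functions $G^a\mathbf 1_S$ and $1-\varphi^a$ are forward potentials of functions bounded by $C_Af$. Proposition 3 gives

$$G^a\mathbf 1_S\le C_A,\qquad\int\langle x\rangle^{8\delta}|\nabla\varphi^a|^2\le C_A.$$

By (25) at the origin, $\max_S\varphi^a\ge c_A$. By (12), $\min_S\varphi^a\ge c_A$ as well.

Apply Proposition 5 with $h=\varphi^a$ and $h'=\varphi^\omega$. Adding $\mathbf 1_S$ to the diagonal decreases the inverse, so $\mu\le C_Af^{\rm T}G^a=C_Aw^ag^*$. As in the first step,

$$\operatorname{av}_S\log\frac{\varphi^\omega}{\varphi^a}\ge-C\int\mu\chi|\nabla\varphi^a|-C\int\mu\chi^2\ge-C_A(D+D^2).$$

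By (12), $\min_S\varphi^\omega\ge c_Ae^{-C_A(D+D^2)}$. By (25), $\Gamma\le1/\min_S\varphi^\omega$. This proves (22).

*3) Upper bound on the load.* We may assume $w^\omega(0)>4HA$. Call two nodes adjacent if they are within distance $m\rho$. Let $U_0$ be the component of $0$ in the set $\{w^\omega(x)>4HA\langle x\rangle^\delta\}$.

Put $U=U_0+S_0$ and $N=|U|/\Delta$. Then $N\ge1$, and connectedness gives $\langle x\rangle\le CN$ on $U$. The Harnack inequality gives $w^\omega\ge2w^a$ on $U$.

Let $\tilde g$ be the forward potential of $\mathbf 1_U/N$ for $P$. The resolvent identity $w^\omega-w^a=w^a(\mathcal L^\omega-\mathcal L^a)G^\omega$, together with (24) and (13), yields

$$\frac12\le\operatorname{av}_U\Big(1-\frac{w^a}{w^\omega}\Big)=\int w^a(\mathcal L^\omega-\mathcal L^a)\tilde g\le C_ADBN^{-1/16}.$$

Hence $N\le C_A(DB)^{16}$.

Every node outside $U_0$ with a link into $U_0$ has load at most $C_AN^\delta$. Therefore

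$$(w^\omega\mathbf 1_{U_0})(\lambda-\mathcal L^\omega)\le C_AN^\delta\mathbf 1_{U_0}.$$

Multiply by $G^\omega$ and evaluate at $0$. Since $G^\omega(x,0)\le\mathbf 1\{x=0\}+\Gamma/\Delta$, we obtain $w^\omega(0)\le C_AN^\delta(1+N\Gamma)$. This proves (23). ∎

### D. Closing the estimate

**Proposition 7.** *There is $\rho_0(d,m)$ such that, for all $\rho\ge\rho_0$, $\lambda\in[\lambda_*,1]$ and $p\ge1$, the variable $Z=\max\{w^\omega(0),1/w^\omega(0)\}$ satisfies $\mathbb EZ^p\le C_p$.*

*Proof.* At $\lambda=1$ we have $w^\omega=\sum_{t\ge0}2^{-t-1}\mathbf 1^{\rm T}P^t$, and $\mathbf 1^{\rm T}P^t\le(tm)^d$ for $t\ge1$. So we can fix $A_0=A_0(d,m)\ge16H^3$ such that $\mathcal T_{A_0}$ always holds at $\lambda=1$.

Suppose that (18) fails at $x$ with $A=2Hb$. By the Harnack inequality, it then fails with $A=b$ on all of $x+S_0$. Markov's inequality and translation invariance give

$$\mathbb P(\mathcal T_{2Hb}^{\,c})\le\int\mathbb P(Z>b\langle y\rangle^\delta)\,dy\qquad(b\ge1).\tag{26}$$

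The same bound holds for $\mathbb P(B>2Hb)$, with $1/w^\omega(0)$ in place of $Z$.

*1) If $\mathbb P(\mathcal T_{2A_0})\ge1/2$, then all moments are bounded.* Apply Proposition 4 with $\mathcal A=\mathcal T_{2A_0}$. Given $s>0$, choose $R$ in (19) so that the coefficient of $u^2$ is at most $1/(4s)$. Then (8) gives $\mathbb Ee^{sD^2}\le C_s$.

By (21) and (22), all moments of $1/w^\omega(0)$ and $\Gamma$ are bounded. By the one-sided form of (26), so are all moments of $B$. Now (23) and Hölder's inequality give $\mathbb EZ^p\le C_p$ for every $p$.

*2) If in addition $\rho$ is large, then $\mathbb P(\mathcal T_{A_0})\ge1/2$.* Fix a small $\eta>0$. By the first step and (26), there is $A=A(\eta,d,m)$ with $\mathbb P(\mathcal T_A)\ge1-\eta/2$. We claim that, for $\rho\ge\rho(\eta,d,m)$ and every $b>0$,

$$\mathbb P(w^\omega(0)\ge b)\ge\eta\quad\Longrightarrow\quad\mathbb P\big(w^\omega(0)\ge b/(2H^2)\big)\ge1-\eta.\tag{27}$$

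To see this, take $\mathcal A=\mathcal T_A\cap\{w^\omega(0)\ge b\}$, which has probability at least $\eta/2$. Then $w^a(0)\ge b$ by Proposition 4(i). By (8), $u^2\le4\log(2/\eta^2)$ except with probability $\eta$. On that event, the bound $D^2\le C_Au^2/\Delta$ makes the exponential in (21) at least $1/2$ once $\rho$ is large. This proves (27).

By (11) and the Paley–Zygmund inequality, $\mathbb P(w^\omega(0)\ge1/2)\ge1/(4C_2)\ge\eta$. So (27) gives $\mathbb P(w^\omega(0)<1/(4H^2))\le\eta$.

Also $\mathbb P(w^\omega(0)\ge8H^2)<\eta$. Otherwise (27) would give $\mathbb Ew^\omega(0)\ge4(1-\eta)$, contrary to (11).

Thus $\mathbb P(Z>8H^2)\le2\eta$. By (26) and the moment bounds,

$$\mathbb P(\mathcal T_{A_0}^{\,c})\le\int\min\{2\eta,C\langle y\rangle^{-d-1}\}\,dy.$$

Choose $\eta=\eta(d,m)$ so that the right side is at most $1/2$. This choice fixes $\rho_0$.

*3) Continuation in $\lambda$.* There are finitely many configurations, and each load is positive and continuous on $[\lambda_*,1]$. Hence there is a step size for which $\mathcal T_{A_0}$ at one value of $\lambda$ implies $\mathcal T_{2A_0}$ at every value within one step.

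Starting from $\lambda=1$, the second step shows inductively that $\mathbb P(\mathcal T_{A_0})\ge1/2$ on the whole interval. The first step then gives the moment bounds. ∎

*Proof of Theorem 2.* Enlarge $\rho_0$ so that $\gamma\le1$, which is possible by (7). Take $\lambda=\lambda_*$ and $\Lambda=n^\zeta$, where $\zeta=\min\{\varepsilon,1\}/100$. By Proposition 7 and a union bound, $\Lambda^{-1}\le w^\omega\le\Lambda$ everywhere with probability at least $1-1/n$, for large $L$. Assume that this event holds.

The matrix $Q=(P+\lambda J)/(1+\lambda)$ has stationary distribution $\hat\pi=w^\omega/n$. Proposition 1 gives $\frac12\hat\pi\le\pi Q^T\le\frac32\hat\pi$ for some $T\le C\Lambda^6L^2\log n$. On the other hand,

$$\pi Q^T=(1+\lambda)^{-T}\pi+\frac\lambda n\sum_{t<T}(1+\lambda)^{-t-1}\mathbf 1^{\rm T}P^t.$$

Since $\mathbf 1^{\rm T}P^t\le\Lambda w^\omega P^t\le\Lambda(1+\lambda)^tw^\omega$, the last term lies between $0$ and $\lambda T\Lambda\hat\pi$. For fixed $\rho$,

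$$\lambda T\Lambda=O\big(n^{-3/4+2/d+7\zeta}\log n\big)\to0.$$

Hence $\hat\pi/4\le\pi\le2\hat\pi$ for large $L$, which proves (a). Proposition 2, with $4\Lambda$ in place of $\Lambda$, gives (b) and (c). ∎

## VIII. CONCLUSIONS

On tori of dimension at least three with a sufficiently large constant range, independent one-way links change the worst-case convergence time of mass splitting by at most a factor $n^{o(1)}$, for initial values of polynomial size. This holds for every common law of the links, although a deliberate placement of the same links can make the time exponential. On general Cayley backbones satisfying (1), the condition $\gamma\log n\le c$ reduces the loss to a polylogarithmic factor.

The proofs use the bidirectional backbone and the translation invariance of the law, and they give no practical value for $\rho_0$. They do not cover planar networks of bounded degree, networks with a boundary, or arbitrary link laws at short range.
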